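# THE COMMON FIXED POINT PROPERTY OF FINITE SEMIGROUPS IS UNDECIDABLE IN EVERY STRICTLY CONVEX BANACH SPACE OF DIMENSION AT LEAST FOUR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Left amenability is the usual hypothesis under which common fixed points of non-expansive semigroups are found and approximated. We show that it cannot be replaced by a necessary and sufficient condition that an algorithm can check. Let $E$ be any strictly convex real Banach space of dimension at least four. Then no algorithm decides, from the multiplication table of a finite semigroup, whether all its non-expansive actions on nonempty weakly compact convex subsets of $E$ have a common fixed point. The same holds for every class of strictly convex spaces containing such a space, for example the uniformly convex spaces. The problem is decidable on the real line, and in spaces containing every $\ell_1^n$ isometrically. Dimensions two and three are left open.

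**Keywords:** *Common fixed point; non-expansive mapping; amenable semigroup; finite semigroup; strictly convex Banach space; undecidability.*

## 1. INTRODUCTION

Let $E$ be a real Banach space and let $C$ be a nonempty convex subset of $E$. The space $E$ is strictly convex if its unit sphere contains no nondegenerate segment. A mapping $T$ is non-expansive if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$ in its domain. We write $[x,y]$ for the segment joining $x$ and $y$, and $t_+=\max\{t,0\}$.

**Definition 1.1.** *Let $S$ be a discrete semigroup.*

(1) *A non-expansive action of $S$ on $C$ is a family of non-expansive mappings $T_s:C\to C$ with $T_{st}=T_sT_t$. We write $sx$ for $T_sx$.*

(2) *$S$ has property $(F_E)$ if every non-expansive action of $S$ on a nonempty weakly compact convex subset of $E$ has a common fixed point.*

(3) *$S$ is left amenable if $\ell_\infty(S)$ has a left invariant mean. It is left reversible if any two of its right ideals meet.*

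In 1965, Browder [1] proved that commutative semigroups have $(F_E)$ when $E$ is uniformly convex. Takahashi [2] introduced left amenability into the subject in 1969. In 1973, Lau obtained a condition of this kind which is also necessary.

**Theorem 1.1** ([3]). *The almost periodic functions on $S$ have a left invariant mean if and only if every non-expansive action of $S$ on a nonempty compact convex subset of a separated locally convex space has a common fixed point.*

Here non-expansiveness refers to a defining family of seminorms. In 1974, Lim proved a theorem which contains the following.

**Theorem 1.2** ([4]). *Every left reversible semigroup has $(F_E)$ for every uniformly convex space $E$.*

Very recently, Wiśnicki settled a conjecture of Lau. For discrete semigroups his result reads as follows.

**Theorem 1.3** ([5]). *$S$ is left amenable if and only if every action of $S$ by weak\* continuous non-expansive mappings on a nonempty weak\* compact convex subset of a dual Banach space has a common fixed point.*

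Necessity in Theorems 1.1 and 1.3 comes from the action of $S$ on its set of means, where the norm is not strictly convex. Iterative methods are usually studied in Hilbert or uniformly convex spaces. For instance, the hybrid steepest descent scheme of Li and Gao [6] averages an action in a Hilbert space along a left regular sequence of means. Many sufficient conditions of amenability type are known in this setting; see the survey of Lau and Zhang [7]. One would like to know the exact condition, as in Theorems 1.1 and 1.3.

We prove that no such condition can be checked by an algorithm, even for finite semigroups. This holds in **each** strictly convex space of dimension at least four, with no assumption of smoothness, reflexivity or computability of the norm. Given a four-dimensional strictly convex space $E_0$, we attach a finite semigroup to each two-counter machine. If the machine halts, the semigroup has $(F_E)$ for all strictly convex $E$. If it does not halt, the semigroup acts on a ball of $E_0$ without a common fixed point.

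The proof has two parts. The first is a finite semigroup whose actions must reproduce the rational affine relations of a prescribed planar configuration. It uses only mappings onto segments, so it can be built in an arbitrary strictly convex norm. The second part adds generators for which the uniqueness of metric midpoints performs one step of a computation. This step can be repeated indefinitely although the semigroup is finite.

The nearest earlier results known to us concern other decision problems. Neumann [8] studied the computation of fixed points of a given non-expansive mapping. Taylor [9] proved that the solvability of finite systems of identities by continuous operations on $\mathbb R$ is undecidable. The encoding of counters below is due to Minsky [10], and the idea of forcing geometric relations with bars and parallelograms goes back to Kempe [11].

## 2. PRELIMINARIES

The first two lemmas are standard.

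**Lemma 2.1** (see [12]). *Let $C$ be a convex subset of a strictly convex space and let $T:C\to C$ be non-expansive. If $\|Tx-Ty\|=\|x-y\|$, then $T$ is affine on $[x,y]$. In particular, the fixed point set of $T$ is convex.*

**Lemma 2.2** ([13, 14]). *A non-expansive mapping from a subset of a normed space into a segment extends non-expansively to the whole space, with values in that segment. The same holds for a mapping from a subset of a Hilbert space into a closed convex subset of a Hilbert space.*

**Lemma 2.3.** *Let $X_1,\dots,X_n$ be nonempty subsets of a normed space, and let $r_i>0$ satisfy $\operatorname{dist}(X_i,X_j)\ge r_i+r_j$ for $i\ne j$. For any choice of signs, the function $\sum_i\pm(r_i-\operatorname{dist}(x,X_i))_+$ is non-expansive.*

**Proof.** Each term is non-expansive, and at most one term is nonzero at any point. If the nonzero terms at $x$ and $y$ have different indices, the triangle inequality bounds the sum of their absolute values by $\|x-y\|$. ∎

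Put $\Gamma=\{2^{-m}3^{-n}:m,n=0,1,2,\dots\}$. A *program* $\mathcal P$ has finitely many labels, some of which are called initial, and one final label $*$. It also has finitely many *rules* $\tau=(i,j,j',\alpha,\beta)$, where $i,j,j'$ are labels and $\alpha,\beta\in\{1,2,3\}$. Let $(Z_i)$ be the least family of subsets of $\Gamma$ such that $1\in Z_i$ for initial $i$ and, for each rule,

$$t/\beta\in Z_j\ \text{ and }\ t\in Z_{j'}\quad\Longrightarrow\quad t/\alpha\in Z_i.\tag{2.1}$$

We say that $\mathcal P$ *halts* if $1\in Z_*$.

**Lemma 2.4.** *No algorithm decides whether a program halts.*

**Proof.** By [10], it is undecidable whether a two-counter machine started with empty counters halts. We may assume that it empties its counters before halting. Name the counters $2$ and $3$, and encode their contents $(m,n)$ by $t=2^{-m}3^{-n}$.

Take one label for each state, the starting state being initial and the halting state final. Three more initial labels, with rules that divide by $2$ or $3$, generate the sets $\Gamma$, $\Gamma_2=\{3^{-n}\}$ and $\Gamma_3=\{2^{-m}\}$. A rule with one premise is obtained by repeating that premise.

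The instruction "in state $j$, increase counter $\alpha$ and go to $i$" becomes the rule $t\in Z_j\Rightarrow t/\alpha\in Z_i$. The instruction "in state $j$, go to $i$ if counter $\beta$ is empty, and otherwise decrease it and go to $i'$" becomes the two rules

$$t\in Z_j,\ t\in\Gamma_\beta\ \Rightarrow\ t\in Z_i,\qquad\quad t/\beta\in Z_j,\ t\in\Gamma\ \Rightarrow\ t\in Z_{i'}.$$

For each state $i$, the set $Z_i$ then encodes exactly the contents with which $i$ is reached. ∎

**Lemma 2.5.** *For $t\in[0,1]$ put $\theta_i(t)=\min\{\operatorname{dist}(t,Z_i),\,t^2/2\}$, where $\operatorname{dist}(t,\emptyset)=\infty$. These functions are non-expansive and, for each rule,*

$$\theta_i(t/\alpha)\le10\max\{\theta_j(t/\beta),\,\theta_{j'}(t)\}.\tag{2.2}$$

*If $\mathcal P$ does not halt, then $\theta_*(1)=1/2$.*

**Proof.** Only (2.2) needs proof. Let $M$ be the maximum on its right side. If $M\ge t^2/20$, the inequality is clear.

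Suppose that $M<t^2/20$. Then $M<(t/\beta)^2/2$, so there are $z\in Z_j$ and $z'\in Z_{j'}$ with $|t-\beta z|\le3M$ and $|t-z'|\le M$. Both $z$ and $z'$ are reciprocals of integers. If $\beta z\ne z'$, then

$$|\beta z-z'|\ge zz'\ge\tfrac13(0.85t)(0.95t)>4M,$$

which is impossible. Hence $z=z'/\beta$, and (2.1) gives $z'/\alpha\in Z_i$. Thus $\theta_i(t/\alpha)\le M$. ∎

In the rest of this section, $E_0$ is a four-dimensional strictly convex space and $L$ is a two-dimensional subspace. We fix a unit vector $e$ with $\operatorname{dist}(e,L)=1$. For each unit vector $\nu\in L$ we fix a functional $\nu^*\in E_0^*$ with $\|\nu^*\|=\nu^*(\nu)=1$. Put $\psi(t)=\min\{1,t_+\}$.

A *rectangle* is a triple $(a,\nu,m)$ of vectors of $L$ with $\|\nu\|=1$, $0<\|m\|\le1$ and $\nu^*(m)=0$. Its corners are $a$, $a+\nu$, $a+\nu+m$ and $a+m$. A mapping $p$ *respects the rectangle with constant $d$* if

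$$p(a+\nu)-p(a)=p(a+m+\nu)-p(a+m)$$

and this vector has norm $d$.

**Lemma 2.6.** *For each finite $P\subset L$ there is a finite family of rectangles with the following property. Let $E$ be strictly convex, and let $p:L\to E$ respect these rectangles with one constant $d\ge0$. Then $p$ agrees on $P$ with a $\mathbb Q$-affine mapping, and $\|p(a)-p(b)\|=d$ whenever $a,b\in P$ and $\|a-b\|=1$.*

**Proof.** Suppose first that $p$ respects all rectangles. For a unit vector $\nu$ put $\partial_\nu(a)=p(a+\nu)-p(a)$. This function has constant norm $d$ and is invariant under translations by the line $L\cap\ker\nu^*$.

Let $\omega\ne\pm\nu$ be a unit vector of $L$. Since $E_0$ is strictly convex, the lines $L\cap\ker\nu^*$ and $L\cap\ker\omega^*$ are distinct. The function

$$\partial_\nu(a+\omega)-\partial_\nu(a)=\partial_\omega(a+\nu)-\partial_\omega(a)$$

is invariant under both lines, so it is constant. Hence $\partial_\nu(a)$ is the midpoint of $\partial_\nu(a-\omega)$ and $\partial_\nu(a+\omega)$. These three vectors have the same norm, so they are equal.

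By the intermediate value theorem, each $x\in L$ with $\|x\|<2$ is a sum of two unit vectors. Neither of them is $\pm\nu$ if $\|x+\nu\|$ and $\|x-\nu\|$ differ from $1$. The group generated by the vectors $\omega$ therefore contains a nonempty open set, and so equals $L$. Thus $\partial_\nu$ is constant. Since every vector is a sum of unit vectors,

$$p(a+x)-p(a)=p(b+x)-p(b)\qquad(a,b,x\in L).\tag{2.3}$$

For given $a,b,x$, this derivation uses finitely many rectangles, which do not depend on $p$, $d$ or $E$. The rational affine relations among the points of $P$ have a finite basis with integer coefficients. Each basis relation is transferred to the points $p(a)$ by finitely many instances of (2.3). Take the rectangles used in these instances, together with one rectangle $(a,b-a,m)$ for each pair $a,b\in P$ at distance $1$. ∎

The next lemma forces these identities by means of a finite semigroup. We write $c_a$ for the constant mapping of $E_0$ with value $a$.

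**Lemma 2.7.** *Let $P\subset L$ be finite, with $0\in P$. There is a finite semigroup $S_0$ of non-expansive self-mappings of $E_0$, with bounded ranges, having the following properties.*

(i) *$S_0$ contains $c_a$ for $a\in P\cup(P+e)$. It also contains a mapping $s_0$ which equals $0$ on $L$ and $e$ on $L+e$.*

(ii) *Let $X\subset L$ or $X\subset L+e$. If $s\in S_0$ is not constant on $X$, then every point of $s(X)$ is within distance $1/4$ of $X$.*

(iii) *Let $S_0$ act non-expansively on a nonempty weakly compact convex subset $C$ of a strictly convex Banach space $E$. Then*

$$d=\inf\{\|c_eq-q\|:q\in c_0C\}$$

*is attained. Let $D$ be the set of minimizers. There is a $\mathbb Q$-linear mapping $\Lambda:L+\mathbb Qe\to E$ such that*

$$c_aq=q+\Lambda a\qquad(q\in D,\ a\in P\cup(P+e)).\tag{2.4}$$

*Moreover, $\|\Lambda a\|=d$ for $a=e$ and for every unit vector $a\in P$.*

(iv) *If $d=0$ in* (iii), *then every point of $D$ is fixed by $S_0$.*

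**Proof.** *A graph in $L$.* Enlarge $P$ so that any two of its points are joined by a chain in $P$ with steps of norm one. Let $(a_j,\nu_j,m_j)$, $1\le j\le n$, be rectangles given by Lemma 2.6, with $n\ge1$. Let $R_j$ be the union of the four sides of the $j$th rectangle.

Choose a connected finite union of segments $G\subset L$ containing $P$ and all $R_j$. Divide it into edges that meet only at end points, so that all corners and all points of $P$ are vertices. We refine this division so that there are radii $0<r_a\le1/16$ with

$$\|a-b\|\ge r_a+r_b\quad\text{for distinct vertices, with equality for adjacent ones.}\tag{2.5}$$

To do this, give the existing vertices a sufficiently small common radius. Removing the corresponding open balls from the edges leaves pairwise disjoint closed segments. Cut each of these into sufficiently short equal pieces. Make the midpoint of each piece a new vertex, with half the length of the piece as its radius.

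*Blocks, rails and cables.* Choose a unit vector $e'$ and a norm-one functional $\varphi$ with $\varphi(e')=1$ and $\varphi=0$ on $L+\mathbb Re$. The *blocks* are the sets $K_j=L+je$ for $0\le j\le n$ and, for $1\le j\le n$,

$$M_j=R_j+je+e',\qquad A_j=[a_j,a_j+m_j]+je+2e',\qquad B_j=A_j+\nu_j.$$

Distinct blocks are at distance at least $1$. For the pair $A_j,B_j$ this follows from $\nu_j^*(m_j)=0$, and for the other pairs from the choice of $e$ and $e'$.

The vertices of $K_j$ and $M_j$ are the translates of the vertices of $G$ that lie in $L$ and in $R_j$, respectively. The vertices of $A_j$ and $B_j$ are their end points.

The *rails* are the translated edges of $G$ in each $K_j$, the segments joining two vertices on one side of an $M_j$, and the segments $A_j$ and $B_j$. Each rail lies in one block and has length at most $1$.

The *cables* are the following unit segments, each of which joins two different blocks:

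- $[a-e,a]$, where $a$ is a vertex of $K_j$ and $j\ge1$;
- $[a-e',a]$, where $a$ is a vertex of $M_j$, $A_j$ or $B_j$;
- the *rungs* $[a,a+\nu_j]$, where $a$ is an end point of $A_j$.

*Gauges.* A *gauge* is either the function $\psi(\varphi(x)-1)$ or one of the functions

$$\tfrac12+\sum_{X\text{ a block}}\pm\big(\tfrac12-\operatorname{dist}(x,X)\big)_+.$$

By Lemma 2.3, gauges are non-expansive mappings into $[0,1]$. Each gauge is identically $0$ or $1$ on each block, and these values can be prescribed arbitrarily.

A point of a cable at distance $t\le1/2$ from an end is at distance exactly $t$ from the block containing that end. Hence, on each half of a cable, every gauge equals one of $0$, $1$, $t$, $1-t$.

*Retractions.* For each rail we first define a retraction of its own block onto it.

For a rail $[a,b]$ in $K_j$, use the radii from (2.5), and send $x$ to the point of $[a,b]$ at distance

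$$r_a-(r_a-\|x-a\|)_++(r_b-\|x-b\|)_+\tag{2.6}$$

from $a$. This is non-expansive by Lemma 2.3.

A rail in $M_j$ is parallel to $\omega=\nu_j$ or to $\omega=m_j/\|m_j\|$. Send $x$ to the point of the rail at which $\omega^*$ is closest to $\omega^*(x)$. For $A_j$ and $B_j$, take the identity.

On all other blocks, let the retraction be equal to one fixed end point of its rail. It remains non-expansive, because the rail has length at most $1$. Extend it to $E_0$ by Lemma 2.2.

*The semigroup.* Let $S_0$ be generated by the following mappings.

(G1) All $\gamma\circ\pi$, where $\pi$ is a gauge and $\gamma$ maps $[0,1]$ affinely onto a cable.

(G2) All $\gamma\circ\pi$, where $\gamma$ maps $[0,1]$ affinely onto a rail, and all $c_a$, where $a$ is a vertex.

(G3) The retractions.

Property (i) is clear.

*Finiteness.* A generator (G1) has its range in a cable, and maps every half-cable affinely onto a half-cable or a vertex. So these generators have finitely many products.

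The retractions of any one block also have finitely many products. This is trivial for $A_j$ and $B_j$. In $K_j$, split each rail $[a,b]$ at its *contact point*, which is at distance $r_a$ from $a$. By (2.5) and (2.6), each retraction maps each part affinely onto a part or to a contact point.

In $M_j$, a product of retractions onto parallel rails is determined by its leftmost rail and by a truncation of $\omega^*$ between two of finitely many values. A retraction onto a rail parallel to $\nu_j$ is constant on every rail parallel to $m_j$. These two facts leave finitely many products.

Now consider an arbitrary word in the generators. If two consecutive letters have a constant product, all letters to their right may be deleted. A generator (G2) or (G3) has its range in a block, and on that block every generator is constant except the retractions of the block. So, apart from its rightmost letter, a shortened word consists of retractions of one block, then at most one letter (G2), then letters (G1). Hence $S_0$ is finite.

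*Proof of* (ii). Let $X\subset K_j$, where $j=0$ or $1$. If $s$ is not constant on $X$, it is a product of retractions of $K_j$. Let $O_a$ be the open ball in $K_j$ with centre $a$ and radius $r_a$.

The retraction onto $[a,b]$ maps each of $O_a$ and $O_b$ into itself. It maps the rest of $K_j$ to the contact point, which lies in none of the balls. Therefore, if $[a,b]$ is the rail of the leftmost factor, $s$ is constant on $K_j\setminus(O_a\cup O_b)$. Thus $X$ meets $O_a\cup O_b$, while $s(X)\subset[a,b]$. Since $2r_a+2r_b\le1/4$, this proves (ii).

*Proof of* (iii). In $S_0$ we have $c_as=c_a$ and $sc_a=c_{s(a)}$. The set $c_0C$ is the fixed point set of $c_0$, so it is closed and convex, and hence weakly compact. Since $c_0c_a=c_0$, each $c_a$ is isometric on $c_0C$, and so it is affine there. The function $q\mapsto\|c_eq-q\|$ is therefore continuous and convex. Thus $D$ is nonempty and convex.

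Some generator (G1) interchanges $0$ and $e$. Consequently $\|c_eq'-q\|=\|c_eq-q'\|$ for $q,q'\in c_0C$. Testing the infimum at $(q+q')/2$ shows that this number is at least $d$. Therefore

$$\|c_ex'-c_0x\|\ge d\qquad(x,x'\in C).\tag{2.7}$$

Fix $q\in D$, and put $p(a)=c_aq$ for each vertex $a$. For any cable $[a,a']$, there are generators (G1) taking $(0,e)$ to $(a,a')$ and back. Hence $\|p(a')-p(a)\|=d$.

Let $[a,a']$ and $[b,b']$ be cables. Suppose that $r\in S_0$ fixes $a$ and $b$, that $r'\in S_0$ fixes $a'$ and $b'$, and that a gauge $\pi$ satisfies $\pi\circ r=0$ and $\pi\circ r'=1$. We claim that

$$p(a')-p(a)=p(b')-p(b).\tag{2.8}$$

By Lemma 2.1, the point $x=\frac12(p(a)+p(b))$ is fixed by $r$, and $x'=\frac12(p(a')+p(b'))$ is fixed by $r'$. The generator $s=\pi(\cdot)e$ satisfies $sr=c_0$ and $sr'=c_e$. So (2.7) gives $\|x'-x\|\ge d$. The two vectors in (2.8) have norm $d$, and their mean is $x'-x$. Strict convexity proves the claim.

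We use (2.8) four times.

1. Apply it to corresponding rails of $K_{j-1}$ and $K_j$. As $G$ is connected, $p(a)-p(a-e)$ is the same for all vertices $a$ of $K_j$.
2. Apply it to corresponding edges in $K_j$ and $M_j$. Then $p(a)-p(a-e')$ is the same for all vertices $a$ of $M_j$.
3. Apply it to $A_j$, $B_j$ and one rung, each paired with the corresponding side of $M_j$, using the gauge $\psi(\varphi-1)$. For the rung, take as $r'$ a generator (G1) that has the rung as its range and fixes its ends. Then $p(a)-p(a-e')$ is the same for all four vertices of $A_j\cup B_j$.
4. Apply it to the rails $A_j$ and $B_j$, with the two rungs as cables.

Together these show that $p$ respects the $j$th rectangle with constant $d$. By Lemma 2.6, $p$ agrees on $P$ with a $\mathbb Q$-affine mapping and takes pairs at distance $1$ to pairs at distance $d$.

For such a pair $a,b$, and also for the pair $e,0$, the affine mapping $q\mapsto c_aq-c_bq$ has constant norm on the convex set $D$. So it is constant. Using chains of unit steps and the first item above, we see that $c_aq-q$ is independent of $q\in D$ for $a\in P\cup(P+e)$. It extends to the required mapping $\Lambda$.

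*Proof of* (iv). If $d=0$ and $q\in D$, then $c_0q=c_eq$. Applying the mappings $\gamma\circ\pi$ gives $c_aq=c_bq$ for each cable or rail $[a,b]$. Cables and rails connect all vertices, so $c_aq=q$ for each vertex $a$. Every generator $s$ sends some vertex $a$ to a vertex. Hence $sq=sc_aq=c_{s(a)}q=q$. ∎

## 3. MAIN RESULTS

**Theorem 3.1.** *Let $E_0$ be a four-dimensional strictly convex real normed space. There is an algorithm which, given a program $\mathcal P$, produces the multiplication table of a finite semigroup $S_{\mathcal P}$ with the following properties.*

(a) *If $\mathcal P$ does not halt, then $S_{\mathcal P}$ acts non-expansively on a closed ball of $E_0$ without a common fixed point.*

(b) *If $\mathcal P$ halts, then $S_{\mathcal P}$ has $(F_E)$ for every strictly convex real Banach space $E$.*

**Proof.** Steps 1–3 define the semigroup, Steps 4 and 5 prove (a), and Steps 6–9 prove (b).

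**Step 1.** *We choose the plane $L$.*

Let $U:E_0\to\ell_2^2$ be a linear surjection of norm one. After a rotation of $\ell_2^2$, there are unit vectors $u,k$ with

$$Uu=(0,1),\qquad Uk=(\kappa,0),\qquad0<\kappa\le1.$$

Let $L$ be their span, and choose $e$ and the functionals $\nu^*$ as in Section 2.

Similarly, choose a linear bijection $V:\ell_2^2\to L$ of norm one such that $v=V(1,0)$ is a unit vector. Let $\eta\in E_0^*$ satisfy $\eta(V(s,t))=t$; then $\|\eta\|\ge1$. Fix a **rational** number $\varepsilon$ with

$$0<\varepsilon\le\frac{\kappa}{800\|\eta\|}.$$

For $\alpha=2,3$, the intermediate value theorem gives $m_\alpha\in L\cap\ker k^*$ with $\|k/\alpha+m_\alpha\|=1$. Put $\mu_\alpha=\|m_\alpha\|$, so that $0<\mu_\alpha\le3/2$. Finally, put

$$\mathcal L_1=\{1,\mu_2,\mu_3\},\qquad\mathcal L_2=\{\ell\ell':\ell,\ell'\in\mathcal L_1\},\qquad z_\lambda=\frac{20\lambda}{\kappa}\,k\quad(\lambda=1,2,3).$$

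**Step 2.** *We define the mappings that do not depend on $\mathcal P$.*

For $y\ne y'$ and $\ell=\|y'-y\|$, let

$$\langle y,y'\rangle_\lambda(x)=z_\lambda+y+\psi(k^*(x)/\ell)(y'-y).$$

This non-expansive mapping takes $[0,\ell k]$ isometrically onto $z_\lambda+[y,y']$. We call it an *embedding of length $\ell$*. We use the following embeddings, whose lengths all belong to $\mathcal L_2$:

$$\iota_\ell=\langle0,\ell k\rangle_2,\qquad\iota'_\ell=\langle e,e+\ell k\rangle_2\qquad(\ell\in\mathcal L_2),$$

$$\iota^\pm=\langle\pm u,\pm u+k\rangle_2,$$

$$\langle0,\ell m_\alpha\rangle_1,\qquad\langle\ell k,\ell k+\ell m_\alpha\rangle_1,\qquad\langle0,\ell k/\alpha+\ell m_\alpha\rangle_1\qquad(\ell\in\mathcal L_1,\ \alpha=2,3).$$

We also use the mappings

$$N_\ell(x)=z_1+\min\{\|x\|,\ell\}\,k\qquad(\ell\in\mathcal L_2),$$

$$\rho_\ell(x)=z_2+\psi\big(k^*(x-z_1)/\ell\big)\,\ell k\qquad(\ell\in\mathcal L_1),$$

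$$h^\pm(z_3+y)=z_3\pm\Big(1-\min\big\{400\,\eta(y)^2,\ 400\varepsilon^2,\ (\tfrac12-\|y\|)_+\big\}\Big)v.$$

They are non-expansive; for $h^\pm$ this follows from $800\varepsilon\|\eta\|\le1$.

For $\ell\in\mathcal L_1$ and $\alpha=2,3$ we abbreviate

$$\delta_{\ell,\alpha}=\rho_\ell\,\langle0,\ell k/\alpha+\ell m_\alpha\rangle_1,\qquad\delta_\alpha=\delta_{1,\alpha},\qquad\delta_1=\iota_1.$$

As mappings of $E_0$,

$$\delta_\alpha(x)=z_2+\psi(k^*(x))\,k/\alpha\qquad(\alpha=1,2,3).\tag{3.1}$$

**Step 3.** *We define $S_{\mathcal P}$ and show that it is finite and computable.*

Let $\Sigma$ contain one symbol for each listed embedding and for each of $N_\ell,\rho_\ell,h^\pm$. Add symbols $f_i^+,f_i^-$ for each label $i$, and $g_\tau$ for each rule $\tau$.

Choose a finite $P\subset L$ containing $0,u,v$ such that every subscript of $c$ in (R3)–(R6) below lies in $P\cup(P+e)$. This set does not depend on $\mathcal P$. Let $S_0$ and $s_0$ be given by Lemma 2.7.

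Define $S_{\mathcal P}$ as the abstract semigroup with generators $S_0\sqcup\Sigma$ and the following relations. Signs are taken consistently within each equation.

(R1) The multiplication table of $S_0$, and $c_a\sigma=c_a$ for $a\in P\cup(P+e)$ and $\sigma\in\Sigma$.

(R2) $wc_0=w$ for every word $w=\sigma_5s_4\sigma_4s_3\sigma_3s_2\sigma_2s_1\sigma_1$, where $\sigma_i\in\Sigma$ and each $s_i$ belongs to $S_0$ or is omitted.

(R3) For each listed embedding $\sigma=\langle y,y'\rangle_\lambda$ of length $\ell$,

$$\sigma c_0=c_{z_\lambda+y},\quad\sigma c_{\ell k}=c_{z_\lambda+y'},\quad N_\ell c_0=c_{z_1},\quad N_\ell c_{y'-y}=c_{z_1+\ell k}.$$

(R4) $s_0\iota_\ell=c_0$ and $s_0\iota'_\ell=c_e$ for $\ell\in\mathcal L_2$.

(R5) For $\ell\in\mathcal L_1$ and $\alpha=2,3$,

$$\rho_\ell\langle0,\ell m_\alpha\rangle_1=c_{z_2},\qquad\rho_\ell\langle\ell k,\ell k+\ell m_\alpha\rangle_1=c_{z_2+\ell k}.$$

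(R6) $h^\pm c_{z_3}=f_i^\pm c_{z_2}=c_{z_3\pm v}$ for all $i$, and

$$f_i^\pm c_{z_2+k}=c_{z_3\pm v}\quad(i\text{ initial}),\qquad f_*^+c_{z_2+k}=c_{z_3+(1-100\varepsilon^2)v}.$$

(R7) For each rule $\tau=(i,j,j',\alpha,\beta)$,

$$g_\tau\iota^-=f_j^-\delta_\beta,\qquad g_\tau\iota^+=f_{j'}^+\delta_1,\qquad h^\pm g_\tau\delta_1=f_i^\pm\delta_\alpha.$$

By (R1) and (R2), each word $w$ in (R2) satisfies $ws=w$ for all $s$. So in any word we may delete everything to the right of the fifth letter from $\Sigma$. Adjacent letters from $S_0$ can be multiplied out. Hence $S_{\mathcal P}$ is finite, with a computable bound on its order.

To find its table, list all semigroups within this bound, together with all generating assignments that satisfy the relations. A largest one is $S_{\mathcal P}$. Only finitely many data about $E_0$ enter this procedure: the table of $S_0$ and the names of the fixed generators in the relations. They can be built into the algorithm whether or not the norm is computable.

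**Step 4.** *We realize $f_i^\pm$ and $g_\tau$ as non-expansive mappings of $E_0$.*

With the functions of Lemma 2.5, put

$$f_i^\pm(x)=z_3\pm\big(1-400\varepsilon^2\theta_i(t)^2\big)v,\qquad t=\psi(k^*(x-z_2)).$$

These mappings are non-expansive, since $0\le\theta_i\le1/2$.

Fix a rule $\tau=(i,j,j',\alpha,\beta)$. For $t\in[0,1]$ put

$$\xi(t)=\varepsilon\theta_j(t/\beta),\qquad\zeta(t)=\varepsilon\theta_{j'}(t),\qquad\chi(t)=\varepsilon\theta_i(t/\alpha).$$

These functions are $\varepsilon$-Lipschitz and take values in $[0,\varepsilon/2]$. By (2.2),

$$\chi^2\le100(\xi^2+\zeta^2).\tag{3.2}$$

Define $\phi$ on three horizontal segments of $\ell_2^2$ by

$$\begin{aligned}
\phi(\kappa t,1)&=\big(1-400\zeta(t)^2,\ 0\big),\\
\phi(\kappa t,0)&=\big(200(\xi(t)^2-\zeta(t)^2),\ \chi(t)\big),\\
\phi(\kappa t,-1)&=\big(-1+400\xi(t)^2,\ 0\big).
\end{aligned}$$

We check that $\phi$ is non-expansive. On each segment, its Lipschitz constant in $t$ is at most $400\varepsilon^2+\varepsilon\le\kappa$. Images of points of the top and bottom segments are at distance at most $2$.

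For the middle and bottom segments, put

$$s=1+200(\xi(t)^2-\zeta(t)^2)-400\xi(t')^2\ge\tfrac12.$$

Using (3.2) and the inequality $3a^2-4b^2\le12(a-b)^2$, we obtain

$$\begin{aligned}
\|\phi(\kappa t,0)-\phi(\kappa t',-1)\|_2&=\sqrt{s^2+\chi(t)^2}\le s+\chi(t)^2\\
&\le1+300\xi(t)^2-400\xi(t')^2\\
&\le1+1200\varepsilon^2(t-t')^2\\
&\le1+\tfrac13\kappa^2(t-t')^2\le\sqrt{1+\kappa^2(t-t')^2}.
\end{aligned}$$

The estimate for the middle and top segments is the same, with $\xi$ and $\zeta$ interchanged.

Set $\phi=0$ on the closed disc with centre $(20,0)$ and radius $5$. It remains non-expansive, because this disc is at distance more than $13$ from the three segments. By Lemma 2.2, extend $\phi$ to a non-expansive mapping $\ell_2^2\to[-1,1]^2$. Define

$$g_\tau(x)=z_3+V\phi(U(x-z_2)).$$

This is non-expansive, since $\|U\|=\|V\|=1$.

**Step 5.** *We prove* (a).

Suppose that $\mathcal P$ does not halt. We verify the relations for the mappings just defined.

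Relations (R1) and (R3)–(R5) follow directly from the definitions. For (R6), use $\theta_i(0)=0$ for all $i$, $\theta_i(1)=0$ for initial $i$, and $\theta_*(1)=1/2$.

The first two equations in (R7) follow from (3.1) and the definition of $\phi$. For the third, the vector $y=V\phi(\kappa t,0)$ satisfies $\|y\|<1/4$ and $\eta(y)=\chi(t)$. Hence $h^\pm(z_3+y)=z_3\pm(1-400\chi(t)^2)v$, as required.

It remains to show that every word $w$ in (R2) is a constant mapping. The range of each $\sigma\in\Sigma$ lies in $L$ or in $L+e$, within distance $4$ of one point $z_\lambda$. Call $\lambda$ the *level* of $\sigma$. The definitions give two facts.

- If $\sigma\ne h^\pm$ has level $\lambda$, then $\sigma$ is constant on the ball of radius $5$ about $z_{\lambda'}$ for each $\lambda'\ge\lambda$.
- Every $\sigma\in\Sigma$ is constant on the closed $1/4$-neighbourhood of the range of $h^+$, and on that of the range of $h^-$. Indeed, points of these sets are at distance between $1/2$ and $2$ from $z_3$.

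Suppose that $w$ is not constant. By Lemma 2.7(ii), the range of $s_i\sigma_i$ lies within distance $1/4$ of the range of $\sigma_i$, for $i\le4$. By the second fact, none of $\sigma_1,\dots,\sigma_4$ is $h^\pm$. By the first, their four levels increase strictly. This is impossible, since there are only three levels.

Thus $S_{\mathcal P}$ acts on $E_0$, and on any closed ball containing the ranges of the generators. The mappings $c_0$ and $c_e$ have no common fixed point. This proves (a).

**Step 6.** *We determine the embeddings in an arbitrary action.*

From now on, let $S_{\mathcal P}$ act non-expansively on a nonempty weakly compact convex subset $C$ of a strictly convex Banach space. By (R1), $S_0$ acts on $C$. Let $d,D,\Lambda$ be as in Lemma 2.7. By (R1),

$$c_asx=c_ax\qquad(a\in P\cup(P+e),\ s\in S_{\mathcal P},\ x\in C).\tag{3.3}$$

Let $\langle y,y'\rangle_\lambda$ be a listed embedding of length $\ell$. By (2.4), the first two equations of (R3) give $\|\Lambda(y'-y)\|\le\|\Lambda(\ell k)\|$. The last two give the reverse inequality. So Lemma 2.1 yields

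$$\langle y,y'\rangle_\lambda\big(q+t\Lambda(\ell k)\big)=q+\Lambda(z_\lambda+y)+t\Lambda(y'-y)\qquad(q\in D,\ 0\le t\le1).\tag{3.4}$$

For $\ell\in\mathcal L_2$, $t\in[0,1]$ and $q\in D$, define

$$W_{\ell,t}(q)=c_0\big(q+t\Lambda(\ell k)\big).$$

We claim that $W_{\ell,t}(q)\in D$. Put $x=q+t\Lambda(\ell k)$. By (3.4), $\iota'_\ell x-\iota_\ell x=\Lambda e$. Applying $s_0$ and using (R4) gives $\|c_ex-c_0x\|\le d$. Since $c_ex=c_ec_0x$, the point $c_0x$ is a minimizer, as claimed.

**Step 7.** *We show that $\delta_{\ell,\alpha}$ divides the parameter $t$ by $\alpha$.*

Let $\ell\in\mathcal L_1$, $\alpha\in\{2,3\}$, $q\in D$ and $t\in[0,1]$. Put

$$x_0=q+\Lambda z_1+t\Lambda(\ell m_\alpha),\qquad x_1=x_0+\Lambda(\ell k),\qquad q'=W_{\mu_\alpha\ell,\,t}(q).$$

By (3.4), $x_0$ and $x_1$ are the images of $q+t\Lambda(\mu_\alpha\ell k)$ under the two embeddings in (R5). Hence (R5), (3.3) and (2.4) give

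$$\rho_\ell x_0=q'+\Lambda z_2,\qquad\rho_\ell x_1=q'+\Lambda z_2+\Lambda(\ell k).$$

By Lemma 2.1, $\rho_\ell$ is affine on $[x_0,x_1]$.

By (3.4) and $\mathbb Q$-linearity, the embedding $\langle0,\ell k/\alpha+\ell m_\alpha\rangle_1$ sends $q+t\Lambda(\ell k)$ to $x_0+(t/\alpha)(x_1-x_0)$. Therefore

$$\delta_{\ell,\alpha}\big(q+t\Lambda(\ell k)\big)=\iota_\ell\Big(W_{\mu_\alpha\ell,\,t}(q)+\frac t\alpha\Lambda(\ell k)\Big).\tag{3.5}$$

Applying $c_0$ to (3.5) gives

$$W_{\ell,t}=W_{\ell,\,t/\alpha}\circ W_{\mu_\alpha\ell,\,t}.$$

So $W_{\ell,\,t/\alpha}$ is surjective whenever $W_{\ell,t}$ is. Also, $W_{\ell,1}$ is the identity of $D$. By induction,

$$W_{\ell,t}(D)=D\qquad(\ell\in\mathcal L_1,\ t\in\Gamma).\tag{3.6}$$

**Step 8.** *We show that, for every label $i$ and every $t\in Z_i$,*

$$f_i^\pm\iota_1(q+t\Lambda k)\in c_{z_3\pm v}C\qquad\text{for all }q\in D\text{ and both signs.}\tag{3.7}$$

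We use induction on the derivation of $t\in Z_i$. For initial $i$ and $t=1$, the assertion follows from (R3) and (R6).

Let $\tau=(i,j,j',\alpha,\beta)$ be a rule and let $t\in\Gamma$. Suppose that (3.7) holds for $(j,t/\beta)$ and for $(j',t)$. Fix $q\in D$, and put $x=q+t\Lambda k$ and $\bar q=c_0x$. By Step 6, $\bar q\in D$.

By (R7), the induction hypothesis, and (3.5) if $\beta\ne1$, we have $g_\tau\iota^\pm x\in c_{z_3\pm v}C$. This point is therefore fixed by $c_{z_3\pm v}$, and (3.3) gives

$$g_\tau\iota^\pm x=c_{z_3\pm v}\,x=\bar q+\Lambda z_3\pm\Lambda v.$$

On the other hand, (3.4) gives $\iota^\pm x=\iota_1x\pm\Lambda u$. Since $\|\Lambda u\|=\|\Lambda v\|=d$, Lemma 2.1 shows that $g_\tau$ takes the midpoint to the midpoint:

$$g_\tau\iota_1x=\bar q+\Lambda z_3=c_{z_3}\bar q.$$

Now (R7) and (R6) yield

$$f_i^\pm\delta_\alpha x=h^\pm c_{z_3}\bar q\in c_{z_3\pm v}C.$$

If $\alpha=1$, this is (3.7) for $(i,t)$. If $\alpha\ne1$, then by (3.5) it is the inclusion (3.7) for $(i,t/\alpha)$ at the point $W_{\mu_\alpha,t}(q)$. By (3.6), these points exhaust $D$ as $q$ varies. This completes the induction.

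**Step 9.** *We prove* (b).

Suppose that $\mathcal P$ halts, and let $q\in D$. By (3.7) for $(*,1)$ and by (3.3),

$$f_*^+c_{z_2+k}\,q=c_{z_3+v}\,q.$$

Comparing this with the last equation of (R6), we obtain $\Lambda(100\varepsilon^2v)=0$. Since $\varepsilon$ is a positive rational number, $d=\|\Lambda v\|=0$.

By Lemma 2.7(iv), $q$ is fixed by $S_0$. Relations (R3) show that it is fixed by the embeddings and by each $N_\ell$. Then (R5) shows that it is fixed by each $\rho_\ell$, (R6) that it is fixed by $h^\pm$ and each $f_i^\pm$, and (R7) that it is fixed by each $g_\tau$. So $q$ is a common fixed point of $S_{\mathcal P}$. ∎

**Corollary 3.2.** *Let $\mathcal K$ be a class of strictly convex real Banach spaces which contains a space of dimension at least four. No algorithm decides, from the multiplication table of a finite semigroup, whether it has $(F_E)$ for all $E\in\mathcal K$. The conclusion also holds if only norm compact convex sets are allowed in Definition 1.1(2).*

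**Proof.** Let $E_0$ be a four-dimensional subspace of a member of $\mathcal K$. By Theorem 3.1, $S_{\mathcal P}$ has the property, in either version, exactly when $\mathcal P$ halts. Apply Lemma 2.4. ∎

The class $\mathcal K$ may consist of a single space. It may also be the class of all Hilbert spaces, all uniformly convex spaces, or all strictly convex reflexive spaces. The next proposition shows that neither strict convexity nor a restriction on the dimension can simply be omitted.

**Proposition 3.3.** *Let $S$ be a finite semigroup.*

(i) *If $E$ contains $\ell_1^n$ isometrically for every $n$, then $S$ has $(F_E)$ if and only if $S$ is left amenable.*

(ii) *$S$ fails to have $(F_{\mathbb R})$ if and only if, for some $1\le n<|S|$, it acts on $\{0,1,\dots,n\}$ by non-expansive mappings which include two different constant mappings.*

*Both conditions are decidable.*

**Proof.** (i) This part is known in substance. The sufficiency argument goes back to DeMarr [15]; see also [16, Theorem 3.4].

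Left translation gives a non-expansive action on the probability vectors in $\ell_1(S)$. A fixed point of this action is a left invariant mean, which proves necessity.

Conversely, the support $A$ of a left invariant mean satisfies $sA=A$ for all $s$. Given an action, weak compactness provides a minimal nonempty closed convex invariant set $C_0$. For $x\in C_0$, every $s$ permutes the finite set $X=Ax$. The set

$$\{y\in C_0:\|y-z\|\le(1-1/|X|)\operatorname{diam}X\ \text{ for all }z\in X\}$$

is closed, convex and invariant, and it contains the barycentre of $X$. So it equals $C_0$. This forces $\operatorname{diam}X=0$, and the point of $X$ is fixed.

The existence of a left invariant mean is a rational linear feasibility problem, so it is decidable.

(ii) An action of the stated kind extends by linear interpolation to an action on $[0,n]$ without a common fixed point.

Conversely, let $S$ act on a compact interval $C$ without a common fixed point. Let $p$ be an idempotent in the minimal ideal of $S$. Then $pSp$ is a group acting isometrically on the interval $pC$, so it fixes the midpoint $x$ of $pC$. The invariant set $X=Sx$ has at least two points. On it, $sp$ is the constant mapping with value $sx$.

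Let $\Delta$ be the largest gap between consecutive points of $X$. Cut $X$ at all gaps of length $\Delta$, and number the resulting classes $0,\dots,n$ from left to right. Points at distance less than $\Delta$ lie in the same class. Points at distance $\Delta$ lie in equal or adjacent classes. Hence $S$ acts non-expansively on the numbered classes, and every constant mapping occurs.

Only finitely many actions need to be examined, so the condition is decidable. ∎

**Corollary 3.4.** *Let $E=L^p(\mu)$ be infinite-dimensional, where $1\le p\le\infty$. Property $(F_E)$ is decidable for finite semigroups if and only if $p=1$ or $p=\infty$. In these two cases it is equivalent to left amenability.*

**Proof.** For $1<p<\infty$ the space is strictly convex, and Corollary 3.2 applies. For $p=1$ and $p=\infty$ it contains every $\ell_1^n$ isometrically, and Proposition 3.3(i) applies. ∎

**Remark 3.5.** Theorem 3.1 compares with earlier work as follows.

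(a) On a finite semigroup every function is bounded and almost periodic, so the conditions in Theorems 1.1 and 1.3 are decidable there. Corollary 3.2 therefore rules out a characterization of that kind for the spaces it covers. It also rules out every other condition that is decidable on finite semigroups, such as a first-order condition on the multiplication.

(b) In Hilbert spaces of dimension at least four, and in uniformly convex spaces of such dimension, left amenability and left reversibility are sufficient for $(F_E)$. Every decidable sufficient condition misses infinitely many non-isomorphic finite semigroups that have $(F_E)$. Otherwise the exceptions could be listed, and $(F_E)$ would be decidable.

(c) The proof uses two dimensions for the plane $L$ and two more to separate the blocks in Lemma 2.7. We do not settle the problem for strictly convex spaces of dimension two or three.
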